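\documentclass[11pt]{article}
\usepackage[margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theo}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{ex}{Example}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\bk}{\mathbf{k}}

\title{The smoothness threshold for polynomial rates in regression with log-concave functional covariates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how much smoothness is needed to estimate a regression function on a Hilbert space at a given point with a polynomial rate. For every log-concave covariate distribution and every Denjoy--Carleman class with regular weights of at least Gevrey growth, such a rate is attainable if and only if the small ball probability dominates a power of the optimally truncated Taylor remainder. The estimator requires no knowledge of the covariate distribution. For Brownian covariates and sites of bounded variation, the critical Gevrey order is $3/2$. For regular weights which outgrow all Gevrey orders, we obtain the exact minimax exponent. The main tool is a dimension-free inequality of Remez type, which is proved by combining Knothe maps with analytic continuation.
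\end{abstract}

\section{Introduction}

Suppose that we observe i.i.d.\ pairs $(X_j,Y_j)$, $j=1,\ldots,n$, with
\begin{equation}\label{eq:model} Y_j\,=\,g(X_j)+\varepsilon_j\,. \end{equation}
Here the $X_j$ are random elements of $H=L_2([0,1])$, and the errors satisfy $E(\varepsilon_j\mid X_j)=0$ and $E(\varepsilon_j^2\mid X_j)\le\sigma^2$ for some $\sigma>0$. We wish to estimate $g(x)$ at a given site $x\in H$.

If $g$ is linear, polynomial rates are classical, see \cite{CH06}. If $g$ has only finitely many derivatives, the small ball probabilities of an infinite-dimensional covariate force sub-polynomial rates, see \cite{M12} and \cite{M16}. Jirak, Kneip, Meister and Pahl \cite{JKMP} showed that smoothness can take the place of linearity. Their local polynomial estimator converges at a polynomial rate if the Fr\'echet derivatives of \emph{all} orders are bounded near $x$ by one constant. For the design they need a bound on certain radial densities and a decay $\exp(-cj^\gamma)$ of the scores, with $\gamma$ sufficiently large. For holomorphic maps, polynomial rates under integrated loss are derived in \cite{RWZ}, and essentially matching lower bounds for uniform product designs in \cite{HWZ}. The smoothness conditions behind these polynomial rates all make $g$ analytic. Non-analytic Gevrey regularity is known to give dimension-independent rates for numerical integration under product measures, see \cite{CL24}.

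We show how far the smoothness condition of \cite{JKMP} can be relaxed. Let the $k$th derivative of $g$ be bounded near $x$ by $k!\,m_k$, where $m_k/m_{k-1}$ grows regularly and at least like a power of $k$. Let $X_1$ have any log-concave law. Then a polynomial rate is attainable if and only if, for some $C<\infty$ and all small $h>0$,
\begin{equation}\label{eq:crit} P[\|X_1-x\|<h]\,\ge\,\Big(\min_{k\ge0}m_kh^k\Big)^{C}. \end{equation}
In the Gaussian example of \cite{JKMP} with eigenvalues $\exp(-cj^\gamma)$, for any $\gamma>0$, we may take $m_k$ as large as $\exp(bk^{1+\gamma})$. The power $1+\gamma$ cannot be increased, and we compute the minimax exponent as a function of $b$. Exponential decay of the eigenvalues is not needed either. For Brownian motion and $x$ of bounded variation, derivative bounds $L^kk!^s$ allow a polynomial rate exactly when $s\le 3/2$. Log-concavity replaces the radial condition of \cite{JKMP}. It allows dependent scores, and the criterion fails if it is dropped.

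The necessity of (\ref{eq:crit}) follows from a two-point argument as in \cite{M12}, with a suitable bump function. The difficulty is to prove that this lower bound is the only obstruction. In Theorem 3.1 of \cite{JKMP}, the error of projecting onto $J$ coordinates is multiplied by a factor of the form $J^{cK}$, where $K$ is the polynomial degree. For polynomially decaying eigenvalues and large $K$ this product is not small. We prove an inequality in which neither the dimension nor the degree appears.

Section \ref{Meth} describes the function classes and the estimator. Section \ref{GRB} contains lower and upper risk bounds for a fixed sample size, from which the criterion and the rates are derived in Section \ref{PCR}. All proofs are collected in Section \ref{Proofs}.

\section{Methodology}\label{Meth}

Let $\cN$ be the open ball around $x$ of radius $\delta\in(0,1)$, and let $B_r$ be the open ball around $0$ of radius $r$. We write $P^*$ for the law of $X_1^*:=X_1-x$ and put
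$$\phi(h)\,:=\,-\log P^*(B_h)\,\in[0,\infty]\,.$$
Throughout, $\{\varphi_j\}_{j\ge1}$ denotes an orthonormal basis of $H$.

Given weights $0<\mu_1\le\mu_2\le\cdots$, put $m_0:=1$ and $m_k:=\mu_1\cdots\mu_k$. The Denjoy--Carleman class $\cG$ consists of the Borel functions $g:H\to\mathbb R$ which are infinitely Fr\'echet differentiable on $\cN$ with
\begin{equation}\label{eq:class} \sup_{y\in\cN}\|g^{(k)}(y;\cdot)\|\,\le\,k!\,m_k\,,\qquad k\ge0\,, \end{equation}
where the norm of a multilinear form is its supremum over unit vectors. For $\beta>0$ we call the weights \emph{$\beta$-admissible} if $\mu_k/k^\beta$ is eventually non-decreasing. We always assume this for some $\beta>0$. The Gevrey class of order $s>1$, in which the right side of (\ref{eq:class}) equals $L^kk!^s$, corresponds to $\mu_k=Lk^{s-1}$ and $\beta=s-1$.

On a ball of radius $h$ the Taylor remainder of order $k$ is at most $m_kh^k$. This bound is smallest for $k=K(h):=\#\{l\ge1:\mu_lh\le1\}$, and we define
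\begin{equation}\label{eq:Omega} \Omega(h)\,:=\,-\log\min_{k\ge0}m_kh^k\,=\,\sum_{k\ge1}\Big(\log\frac1{\mu_kh}\Big)_+\,=\,\int_h^\infty K(u)\,\frac{du}u\,. \end{equation}
The function $\Omega$ is continuous and non-increasing, and it tends to infinity as $h\downarrow0$. Let $\cQ(r)$ be the set of continuous real polynomials on $H$, of any degree, whose extension to the complex Hilbert space $H+iH$ is bounded in modulus by $2$ on the closed ball of radius $r$ around $0$.

\begin{lem}\label{L:Taylor}
(a) If $g\in\cG$ and $0<r<\min\{\delta,1/\mu_1\}$, there is $Q\in\cQ(r/3)$ with $Q(0)=g(x)$ and $|g(x+v)-Q(v)|\le e^{-\Omega(r)}$ for $\|v\|\le r$.

(b) For $\beta$-admissible weights, $\Omega(th)\le(1+o(1))\,t^{-1/\beta}\,\Omega(h)$ as $h\downarrow0$, uniformly in $t\in(0,1]$.
\end{lem}

Local polynomial estimators are linear in the responses. Among all linear estimators we select the one with the smallest maximal conditional risk, following \cite{SY78} and \cite{D94}. Thus $\hat w$ minimizes
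$$\Psi(w)\,:=\,\sup_{g\in\cG}\Big|\sum_{j=1}^nw_jg(X_j)-g(x)\Big|^2+\sigma^2\sum_{j=1}^nw_j^2$$
over those $w\in\mathbb R^n$ with $w_j=0$ whenever $X_j\notin\cN$, and
\begin{equation}\label{eq:hatg} \hat g(x)\,:=\,\sum_{j=1}^n\hat w_jY_j\,. \end{equation}
The contrast $\Psi$ is strictly convex and coercive. It is continuous in the covariates lying in $\cN$, because $\cG$ is uniformly Lipschitz there. Hence $\hat w$ is unique and measurable. The estimator depends on $\cG$ and $\sigma$, but not on the law of $X_1$ or on a basis.

Let $\hat R_n$ be the supremum of $E|\hat g(x)-g(x)|^2$ over $g\in\cG$ and over all error laws allowed in (\ref{eq:model}). The minimax risk $R_n$ is the infimum of the same quantity over all estimators, including those which use the law of $X_1$. Since $\Psi(0)=1$, we have $R_n\le\hat R_n\le1$. In the spirit of \cite{D94}, both risks are controlled by moduli of continuity, namely
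\begin{align*}
\omega_n&:=\sup\big\{g(x):\,g\in\cG,\ nE1_\cN(X_1)g^2(X_1)\le1\big\}\,,\\
\hat\omega_n&:=\sup\Big\{g(x):\,g\in\cG,\ \sum\nolimits_{j}1_\cN(X_j)g^2(X_j)\le1\Big\}\,.
\end{align*}

\begin{lem}\label{L:mod}
There is $c_\sigma>0$, depending only on $\sigma$, such that for every design
$$c_\sigma\,\omega_n^2\,\le\,R_n\,\le\,(2+\sigma^2)\,\omega_n^2\qquad\mbox{and}\qquad\hat R_n\,\le\,(1+\sigma^2)\,E\hat\omega_n^2\,.$$
Moreover, under independent $N(0,\sigma^2)$ errors, every estimator $\tilde g$ satisfies
$$\sup_{g\in\cG}P\big[|\tilde g-g(x)|\ge\omega_n/4\big]\,\ge\,\tfrac14e^{-1/(2\sigma^2)}\,.$$
\end{lem}

By the last statement, our lower bounds also apply to rates in the uniform ${\cal O}_P$ sense of \cite{JKMP}.

\section{General Lower and Upper Bounds}\label{GRB}

For the lower bound we need a bump in $\cG$ whose height equals the Taylor remainder on a comparable scale. It is obtained from the classical infinite convolution, see Theorem 1.3.5 of \cite{H90}. Optimal cut-off functions of this kind go back to \cite{B80}.

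\begin{lem}\label{L:bump}
For $\beta$-admissible weights there is $c_0\in(0,1)$, depending only on $\beta$, with the following property. For every sufficiently small $h>0$, some $g\in\cG$ vanishes outside $x+B_h$ and satisfies $0\le g\le g(x)=e^{-\Omega(c_0h)}$.
\end{lem}

For the upper bound we must show that a function which is large at $x$ is also large on a set of substantial probability. A finite Borel measure $\nu$ on $H$ is \emph{log-concave} if $\nu(tA+(1-t)A')\ge\nu(A)^t\nu(A')^{1-t}$ for all compact $A,A'$ and $t\in(0,1)$. We use the following facts from \cite{B74}. A measure is log-concave if and only if each finite-dimensional projection has a log-concave density on the affine hull of its support. The property is preserved by continuous affine maps, by convolution and by restriction to convex sets. In particular, all Gaussian laws are log-concave.

\begin{prop}\label{P:Remez}
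Let $\rho,\eta>0$ and $0<\theta<1/(1+\rho)$. There are constants $T_1,C_1\ge1$, depending only on $\rho,\eta,\theta$, with the following property. Let $\nu$ be a log-concave measure on $H$ with $\nu(H)\le1$, and assume that, for some $h,\Phi>0$,
\begin{equation}\label{eq:dyadic} \nu(B_{2^{-i}h})\,\ge\,\exp(-\Phi\,2^{i\rho})\,,\qquad i=0,1,2,\ldots \end{equation}
If $Q\in\cQ(T_1h)$, $\epsilon>0$ and $|Q(0)|>C_1\epsilon^\theta$, then
$$\nu\big\{v:\,\|v\|\le h,\ |Q(v)|\ge\epsilon\big\}\,\ge\,\tfrac12\,e^{-(1+\eta)\Phi}\,.$$
\end{prop}

Dimension-free bounds on level sets are known for polynomials of a given degree under log-concave laws \cite{CW01}, and for bounded analytic functions under the uniform law on a ball \cite{NSV}. An example in \cite{NSV} shows that the latter bounds fail for thin convex bodies. In Proposition \ref{P:Remez} the small ball condition (\ref{eq:dyadic}) is the only non-degeneracy assumption. The proof transports $\nu$ from $B_h$ to a sequence of smaller balls and joins these maps in a family which is polynomial in a complex parameter $\zeta$. At $\zeta=1$ all points are sent close to $0$. For small $\zeta\ge0$ we obtain convex combinations of the maps, and log-concavity controls the resulting measures.

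To treat $\hat g$ we pass from the design law to the sample by means of an entropy bound. We impose that
\begin{equation}\label{eq:SB} \Phi\ge1\qquad\mbox{and}\qquad\phi(th)\,\le\,\Phi\,t^{-\rho}\quad\mbox{for all }t\in(0,1]\,. \end{equation}

\begin{lem}\label{L:entropy}
Let $\eta>0$ and $p>\rho>0$. There are constants $T_2,C_2$, depending only on $\rho,\eta,p$, with the following property. If $P^*$ is log-concave and satisfies (\ref{eq:SB}), there is a closed convex set $D\subseteq\overline{B_h}$ such that

(a) $P^*(D\cap B_{2^{-i}h})\ge P^*(B_{2^{-i}h})/2$ for all integers $i\ge0$;

(b) for each $\epsilon\in(0,1]$, the set $\cQ(T_2h)$ contains an $\epsilon$-net for the supremum norm on $D$ with at most $\exp(C_2\epsilon^{-p}e^{\eta\Phi})$ elements.
\end{lem}

These results combine as follows.

\begin{theo}\label{T:general}
(a) For every design, all sufficiently small $h>0$ and all $n$,
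$$R_n\,\ge\,c_\sigma\min\big\{e^{-2\Omega(c_0h)},\ e^{\phi(h)}/n\big\}\,.$$
(b) Let $\rho,\eta>0$, $0<\theta<1/(1+\rho)$, and let $p\ge2$ with $p>\rho$. There are a constant $T\ge1$, depending only on these four numbers, and a constant $C$, depending also on $\sigma$, with the following property. If $P^*$ is log-concave, $Th<\delta$ and (\ref{eq:SB}) holds, then for all $n$
\begin{align*}
R_n&\,\le\,C\,\big\{e^{-2\Omega(Th)}+e^{(1+\eta)\Phi}/n\big\}^\theta\,,\\
\hat R_n&\,\le\,C\,\big\{e^{-2\Omega(Th)}+\big(e^{(1+\eta)\Phi}/n\big)^{2/p}\big\}^\theta\,.
\end{align*}
\end{theo}

\section{Polynomial Convergence Rates}\label{PCR}

We define
$$\kappa:=\liminf_{n\to\infty}\frac{\log(1/R_n)}{\log n}\,,\qquad\hat\kappa:=\liminf_{n\to\infty}\frac{\log(1/\hat R_n)}{\log n}\,,\qquad\tau:=\limsup_{h\downarrow0}\frac{\phi(h)}{\Omega(h)}\in[0,\infty]\,.$$
A polynomial rate is attainable over $\cG$ if and only if $\kappa>0$, while (\ref{eq:crit}) means that $\tau<\infty$. Our main result is

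\begin{theo}\label{T:main}
Let the law of $X_1$ be log-concave and let $x\in H$ be arbitrary.

(a) For $\beta$-admissible weights there are constants $c_\beta,C_\beta\in(0,\infty)$, depending only on $\beta$, such that
$$\frac{c_\beta}{1+\tau}\,\le\,\hat\kappa\,\le\,\kappa\,\le\,\frac{C_\beta}{1+\tau}\,.$$
Thus $\hat g$ attains a polynomial rate if (\ref{eq:crit}) holds, and no estimator does otherwise.

(b) If the weights are $\beta$-admissible for every $\beta>0$, then
$$\hat\kappa\,=\,\kappa\,=\,\frac2{2+\tau}\,.$$
If, in addition, $\phi(h)/\Omega(h)\to\tau$, then both $R_n$ and $\hat R_n$ equal $n^{-2/(2+\tau)+o(1)}$.
\end{theo}

The exponent in (b) has the form familiar from finite-dimensional regression, with $\tau$ in the role of dimension divided by smoothness. For Gevrey classes we can describe both sides of the threshold.

\begin{theo}\label{T:Gevrey}
Let $\mu_k=Lk^{s-1}$ with $s>1$ and $L>0$. Let the law of $X_1$ be log-concave with $\phi(h)\asymp h^{-\rho}$ as $h\downarrow0$, for some $\rho>0$.

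(a) If $s<1+1/\rho$, then
$$R_n\,\le\,n^{-1/(1+\rho)+o(1)}\qquad\mbox{and}\qquad\hat R_n\,\le\,n^{-\min\{1,2/\rho\}/(1+\rho)+o(1)}\,.$$
For each $\rho>0$ there is such a design for which $R_n\ge c\,n^{-1/(1+\rho)}$ with some $c>0$, even if $g$ is known to be affine on $\cN$.

(b) If $s=1+1/\rho$, then $\kappa$ and $\hat\kappa$ lie between two positive multiples of $1/(1+L^\rho)$, with factors not depending on $L$.

(c) If $s>1+1/\rho$, then $\log(1/R_n)\asymp\log(1/\hat R_n)\asymp(\log n)^{1/(\rho(s-1))}$.
\end{theo}

So, in the worst case over these designs, every Gevrey class below the threshold has the same exponent as the affine functions, and hence as the class of \cite{JKMP}. The estimator $\hat g$ attains this exponent when $\rho\le2$. For $\rho>2$ our proof of the exponent $1/(1+\rho)$ uses the design law, and we do not know whether this can be avoided. Individual designs may allow a larger exponent.

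We now specialize to the Gaussian covariates of \cite{JKMP}, under their condition on the site. Let
\begin{equation}\label{eq:Gauss} X_1=y+\sum_{j\ge1}\lambda_j^{1/2}\xi_j\varphi_j\,,\qquad\sup_j\,\langle y-x,\varphi_j\rangle^2/\lambda_j<\infty\,, \end{equation}
with i.i.d.\ standard normal $\xi_j$. Small ball asymptotics of the following type are well known, see e.g.\ \cite{M12}. We include a short proof.

\begin{prop}\label{P:Gauss}
Assume (\ref{eq:Gauss}).

(a) If $\lambda_j\asymp j^{-a}$ with $a>1$, then $\phi(h)\asymp h^{-2/(a-1)}$.

(b) If $\log(1/\lambda_j)\sim c_\lambda j^\gamma$ with $c_\lambda,\gamma>0$, then $\phi(h)\sim\frac\gamma{1+\gamma}(2/c_\lambda)^{1/\gamma}\big(\log(1/h)\big)^{1+1/\gamma}$.
\end{prop}

\begin{ex} {\bf(Polynomial eigenvalues)}
In case (a), a polynomial rate over a Gevrey class of order $s>1$ is attainable if and only if $s\le(a+1)/2$. For Brownian motion we have $a=2$ and $\varphi_j(t)=\sqrt2\sin((j-1/2)\pi t)$, so every $x$ of bounded variation satisfies (\ref{eq:Gauss}). The critical order is $3/2$, and beyond it $\log(1/R_n)\asymp(\log n)^{1/(2s-2)}$.
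\end{ex}

\begin{ex} {\bf(Exponential eigenvalues)}
In case (b), let $m_k=\exp(bk^{1+\gamma'})$ with $b,\gamma'>0$. These weights are $\beta$-admissible for every $\beta$, since $\log(\mu_{k+1}/\mu_k)\asymp k^{\gamma'-1}$. From $\log\mu_k\sim b(1+\gamma')k^{\gamma'}$ and (\ref{eq:Omega}) we get
$$\Omega(h)\,\sim\,\frac{\gamma'}{1+\gamma'}\,\big(b(1+\gamma')\big)^{-1/\gamma'}\big(\log(1/h)\big)^{1+1/\gamma'}\,.$$
Hence $R_n$ and $\hat R_n$ equal $n^{-\kappa+o(1)}$, where $\kappa=1$ for $\gamma'<\gamma$, $\kappa=0$ for $\gamma'>\gamma$, and
$$\kappa\,=\,\frac{2}{2+\big(2b(1+\gamma)/c_\lambda\big)^{1/\gamma}}\qquad\mbox{for }\gamma'=\gamma\,.$$
The class of \cite{JKMP} is contained in a multiple of any $\cG$, and $\hat g$ is linear in the responses. So the rate $n^{-1+o(1)}$ holds over that class for every $\gamma>0$.
\end{ex}

\begin{ex} {\bf(Log-concavity cannot be dropped)}
Let $X_1^*=2^{-N}\varphi_N$, where $P[N>M]=e^{-M^2}$ for integers $M\ge0$. Then $\phi(h)\asymp\log^2(1/h)$, so $\tau=0$ for every Gevrey class. With $c=\min\{1,\mu_1\}/3$, the affine function
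$$g(x+v)\,=\,c\,2^{-M}\Big(1-\sum_{l=1}^M2^l\langle v,\varphi_l\rangle\Big)$$
lies in $\cG$, and $g(X_1)=0$ unless $N>M$. For $M=\lceil\sqrt{\log n}\rceil$ we obtain $\omega_n\ge c\,2^{-M}$. Thus $\kappa=0$ by Lemma \ref{L:mod}.
\end{ex}

\section{Proofs}\label{Proofs}

\begin{proof}[Proof of Lemma \ref{L:Taylor}]
(a) Put $K=K(r)\ge1$ and $Q(v):=\sum_{k<K}g^{(k)}(x;v,\ldots,v)/k!$. For $\|v\|\le r$ the Taylor remainder is at most $m_Kr^K=e^{-\Omega(r)}$. If $\|u+iv\|\le r/3$, then $\|u\|+\|v\|\le\sqrt2\,r/3\le r/2$. Since $m_kr^k\le1$ for $k\le K$, multilinearity gives $|Q(u+iv)|\le\sum_{k<K}m_k(r/2)^k\le2$.

(b) We have $\mu_k\ge ck^\beta$, so $K(u)$ and $\Omega(u)$ are at most $Cu^{-1/\beta}$ for all $u>0$. Let $u$ be small, $k=K(u)+1$ and $l=K(tu)$. If $l\ge k$, then $(l/k)^\beta\le\mu_l/\mu_k\le1/t$. So in any case $K(tu)\le t^{-1/\beta}(K(u)+1)$. Given $\eta>0$, there is therefore $u_0>0$ such that $K(tu)\le(1+\eta)t^{-1/\beta}K(u)$ for all $u\le u_0$ and $t\le1$. For $h\le u_0$,
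$$\Omega(th)=\int_h^{u_0}K(tu)\,\frac{du}u+\Omega(tu_0)\,\le\,t^{-1/\beta}\big\{(1+\eta)\Omega(h)+Cu_0^{-1/\beta}\big\}\,.$$
As $\Omega(h)\to\infty$, the claim follows.
\end{proof}

\begin{proof}[Proof of Lemma \ref{L:mod}]
Let $\nu$ be a finite measure on $\cN$, let $\|\cdot\|_\nu$ be the norm of $L_2(\nu)$, and put $\omega:=\sup\{g(x):g\in\cG,\|g\|_\nu\le1\}$. The class $\cG$ is convex and symmetric, so $g(x)\le\omega(1+\|g\|_\nu)$ on $\cG$. Balls of $L_2(\nu)$ are weakly compact, so the minimax theorem gives
$$\min_{\|w\|_\nu\le\omega}\,\sup_{g\in\cG}\Big\{g(x)-\int wg\,d\nu\Big\}\,=\,\sup_{g\in\cG}\big\{g(x)-\omega\|g\|_\nu\big\}\,\le\,\omega\,.$$
By symmetry, some $w$ satisfies $\|w\|_\nu\le\omega$ and $|g(x)-\int wg\,d\nu|\le\omega$ for all $g\in\cG$.

First take $\nu=nP[X_1\in\cdot\,]$ on $\cN$. Since $|g|\le1$ on $\cN$, the estimator $\sum_j1_\cN(X_j)w(X_j)Y_j$ has squared bias at most $\omega_n^2$ and variance at most $(1+\sigma^2)\omega_n^2$. Next let $\nu$ put unit mass on each $X_j\in\cN$. The weights $1_\cN(X_j)w(X_j)$ show that $\Psi(\hat w)\le(1+\sigma^2)\hat\omega_n^2$, and $\Psi(\hat w)$ bounds the conditional risk of $\hat g$ given the covariates.

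Finally, choose $g\in\cG$ which vanishes outside $\cN$ and satisfies $g(x)\ge\omega_n/2$ and $nEg^2(X_1)\le1$. Under Gaussian errors, the Kullback--Leibler divergence between the laws of the data under $g$ and under $0$ is at most $1/(2\sigma^2)$. Any test between them therefore has an error probability of at least $e^{-1/(2\sigma^2)}/4$, see Theorem 2.2 of \cite{T09}. This yields the last statement, and with it the lower bound on $R_n$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{L:bump}]
Put $S:=2+1/\beta$, $r:=h/(12eS)$ and $K:=K(r)$. Let $h$ be so small that $K\ge1$ and $\mu_k/k^\beta$ is non-decreasing for $k>K$. Define $a_k:=1/K$ for $k\le K$ and $a_k:=1/(k\mu_kr)$ for $k>K$. For $k>K$ we have $\mu_kr\ge(k/(K+1))^\beta$, so $\sum_ka_k\le S$.

With i.i.d.\ uniform variables $U_k$ on $[0,1]$, let $\psi(t):=P[\sum_ka_kU_k/S>t]$. Then $\psi$ is smooth, $0\le\psi\le\psi(0)=1$, and $\psi=0$ on $[1,\infty)$. Differentiating each of the first $j$ convolution factors once gives $|\psi^{(j)}|\le\prod_{i\le j}(2S/a_i)$. We have $K^i/i!\le e^K$ for all $i$, and $K+\Omega(r)\le\Omega(r/e)$. Hence, for $j\le k$,
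$$\frac{|\psi^{(j)}|}{j!}\,\le\,(2S)^je^K\prod_{i\le k}\max\{1,\mu_ir\}\,\le\,(2S)^j\,e^{\Omega(r/e)}\,m_kr^k\,.$$
Let $G(v):=\psi(\|v\|^2)$, which vanishes for $\|v\|\ge1$. For $\|v\|\le1=\|u\|$, the coefficients of the polynomial $t\mapsto(\|v+tu\|^2-\|v\|^2)^j=(2\langle v,u\rangle t+t^2)^j$ are at most $3^j$ in modulus. Composing the Taylor expansions, we get
$$\frac{|G^{(k)}(v;u,\ldots,u)|}{k!}\,\le\,\sum_{j=0}^k(6S)^j\,e^{\Omega(r/e)}m_kr^k\,\le\,(12Sr)^k\,e^{\Omega(r/e)}\,m_k\,.$$
Polarization costs a factor of at most $k^k/k!\le e^k$, so $\|G^{(k)}(v;\cdot)\|\le k!\,m_kh^ke^{\Omega(r/e)}$. Thus $g(x+v):=e^{-\Omega(r/e)}G(v/h)$ has the required properties, with $c_0=1/(12e^2S)$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{P:Remez}]
We may assume that $\eta\le1$. For $q=2^{-i_0}$ with an integer $i_0\ge5$, put
$$U:=\frac1{2q}\,,\qquad a:=\frac{\eta\,q^\rho}2\,,\qquad\theta_q:=\frac{\log(U/8)}{\log(U/a)}\,.$$
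Since $\theta_q\to1/(1+\rho)$ as $q\to0$, we can fix $q$ with $\theta_q\ge\theta$. Let $T_1:=1+2/q$ and $C_1:=2U$. As $|Q(0)|\le2$, the hypothesis forces $\epsilon<1$.

\emph{Step 1: one complex variable.} Let $F$ be a real polynomial with $|F(\zeta)|\le2$ for all complex $|\zeta|\le U$ and with $|F(1)|>C_1\epsilon^\theta$. We claim that $|F|\ge\epsilon$ on at least half of the interval $[0,a]$.

Otherwise $|F|<\epsilon$ on a set $I\subseteq[0,a]$ of measure $|I|\ge a/2$. Let $K\ge0$ be the largest integer with $\epsilon\le(a/U)^K$, and let $F_K$ consist of the terms of $F$ of degree less than $K$. Cauchy's estimates give $|F(t)-F_K(t)|\le4(t/U)^K$ on $[0,1]$. Remez's inequality, see (2.5) in \cite{NSV}, states that a polynomial of degree at most $K$ is bounded on $[0,1]$ by $(4/|I|)^K$ times its supremum norm on $I$. Hence
$$|F(1)|\,\le\,(8/a)^K\big\{\epsilon+4(a/U)^K\big\}+4U^{-K}\,\le\,9\,(8/U)^K\,.$$
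But $(8/U)^{K+1}=(a/U)^{(K+1)\theta_q}<\epsilon^{\theta_q}\le\epsilon^\theta$. So $|F(1)|\le9U\epsilon^\theta/8$, a contradiction.

\emph{Step 2: transport.} Put $r_l:=q^lh$ and $A:=\{v:\|v\|\le h,|Q(v)|\ge\epsilon\}$. By continuity we can fix $M\ge1$ such that $|Q|>C_1\epsilon^\theta$ on $B_{r_M}$. We show that
\begin{equation}\label{eq:product} \nu(A)\,\ge\,\frac12\prod_{l=0}^M\nu(B_{r_l})^{a^l} \end{equation}
for every log-concave $\nu$ of mass at most one. In this step we assume that $\nu$ has a positive, continuous, log-concave density $f$ on a $J$-dimensional subspace, which we identify with $\mathbb R^J$.

Let $S_l:B_h\to B_{r_l}$ be the Knothe map \cite{K57} from $\nu(\cdot\mid B_h)$ to $\nu(\cdot\mid B_{r_l})$, obtained by matching the conditional quantiles of successive coordinates. In particular $S_0$ is the identity. The $i$th component $S_{l,i}(v)$ depends only on $v_1,\ldots,v_i$ and has a continuous positive derivative in $v_i$. Moreover,
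\begin{equation}\label{eq:Jac} \frac{f(v)}{\nu(B_h)}\,=\,\frac{f(S_l(v))}{\nu(B_{r_l})}\,\prod_{i=1}^J\partial_iS_{l,i}(v)\,,\qquad v\in B_h\,. \end{equation}
For $\zeta\in\mathbb C$ and $v\in B_h$ define
$$V_\zeta(v)\,:=\,v+\sum_{l=1}^M\zeta^l\big(S_l(v)-S_{l-1}(v)\big)\,.$$
Then $V_1(v)=S_M(v)\in B_{r_M}$, and $\|V_\zeta(v)\|\le h+2h\sum_{l\ge1}U^lq^{l-1}=T_1h$ for $|\zeta|\le U$. So Step 1 applies to $F(\zeta)=Q(V_\zeta(v))$ for every $v\in B_h$.

For $\zeta\in[0,a]$ the map $V_\zeta=\sum_{l=0}^Mp_lS_l$ is a convex combination, with $p_l=\zeta^l-\zeta^{l+1}$ for $l<M$ and $p_M=\zeta^M$. It therefore takes values in $B_h$. By Step 1 and Fubini's theorem there is one $\zeta\in[0,a]$ with
\begin{equation}\label{eq:half} \nu\{v\in B_h:V_\zeta(v)\in A\}\,\ge\,\nu(B_h)/2\,. \end{equation}
We now argue as in the transport proof of the Pr\'ekopa--Leindler inequality, cf.\ \cite{K57} and \cite{Mc97}. Take the geometric mean of (\ref{eq:Jac}) over $l$ with weights $p_l$. The log-concavity of $f$ and the inequality between geometric and arithmetic means give
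$$\frac{f(v)}{\nu(B_h)}\,\prod_{l=0}^M\nu(B_{r_l})^{p_l}\,\le\,f(V_\zeta(v))\,\prod_{i=1}^J\partial_iV_{\zeta,i}(v)\,.$$
Integrate this over the set in (\ref{eq:half}). The map $V_\zeta$ is triangular with positive diagonal derivatives. Substituting one coordinate at a time, beginning with the last, shows that the integral of the right side is at most $\nu(A)$. Since $p_l\le a^l$ and $\nu(B_{r_l})\le1$, we obtain (\ref{eq:product}).

\emph{Step 3: general $\nu$.} Let $\nu_J$ be the projection of $\nu$ onto the span of $\varphi_1,\ldots,\varphi_J$, convolved with $N(0,J^{-2}I_J)$. Step 2 applies to $\nu_J$, and $\nu_J\to\nu$ weakly. As $A$ is closed and the balls are open, the portmanteau theorem carries (\ref{eq:product}) over to $\nu$. By (\ref{eq:dyadic}),
$$\nu(A)\,\ge\,\frac12\exp\Big(-\Phi\sum_{l\ge0}(aq^{-\rho})^l\Big)\,\ge\,\frac12\,e^{-(1+\eta)\Phi}\,,$$
because $aq^{-\rho}=\eta/2\le1/2$.
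\end{proof}

\begin{proof}[Proof of Lemma \ref{L:entropy}]
By scaling we may take $h=1$. We use the solution of the slicing problem \cite{KL25} in its equivalent form for log-concave densities, see Chapter 2 of \cite{BGVV}: a log-concave probability density on $\mathbb R^J$ with covariance matrix $\Sigma$ is bounded by $C_*^J(\det\Sigma)^{-1/2}$, where $C_*$ is universal.

(a) The measure $\nu_i:=P^*(\cdot\mid B_{2^{-i}})$ is log-concave, and $\nu_i(B_r)\ge P^*(B_r)\ge\exp(-\Phi r^{-\rho})$ for $r\le1$. Let $\lambda_1\ge\lambda_2\ge\cdots$ be its covariance eigenvalues. For an integer $J\ge\Phi$ with $\lambda_J>0$, project onto the first $J$ eigenvectors and take $r=(\Phi/J)^{1/\rho}$. A ball of radius $r$ in $\mathbb R^J$ has volume at most $(2\pi er^2/J)^{J/2}$. Therefore
$$e^{-J}\,\le\,\nu_i(B_r)\,\le\,\big(2\pi eC_*^2r^2/(J\lambda_J)\big)^{J/2}\,,$$
so $\lambda_J\le C\Phi^{2/\rho}J^{-1-2/\rho}$ for all $J\ge\Phi$.

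Let $H_{i,l}$ be spanned by the mean of $\nu_i$ and its first $\lceil\Phi2^{l\rho}\rceil$ eigenvectors. The spaces $H_l:=H_{0,l}+\cdots+H_{l,l}$ increase with $l$, and $\dim H_l\le3(l+1)\Phi2^{l\rho}$. For some $C_3\ge1$ depending only on $\rho$,
$$\int\mathrm{dist}(v,H_l)^2\,d\nu_i(v)\,\le\,C_3^2\,4^{-l}\qquad\mbox{for all }i,l\ge0\,.$$
For $i\le l$ this follows by summing the eigenvalue bounds, and for $i>l$ from $\|v\|\le2^{-i}$. Define the closed convex set
$$D\,:=\,\big\{v:\ \|v\|\le1,\ \ \mathrm{dist}(v,H_l)\le2C_3(l+1)2^{-l}\mbox{ for all }l\ge0\big\}\,.$$
Markov's inequality gives $1-\nu_i(D)\le\sum_{l\ge0}(2l+2)^{-2}<1/2$, which proves (a).

(b) We use Cauchy estimates on polydiscs, as in \cite{CDS11}. Let $v_l$ be the projection of $v\in D$ onto $H_l\ominus H_{l-1}$, where $H_{-1}=\{0\}$, and let $d_l$ be the dimension of that space. Then $v=\sum_lv_l$ and $\|v_l\|\le4C_3(l+1)2^{-l}$.

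Choose $\alpha\in(0,1)$ and $p_1$ with $\rho/\alpha<p_1<\alpha p$. Put $b_l:=b_02^{-\alpha l}$, where $b_0>0$ is so small that $b_0^{p_1}\le1/2$ and $6\sum_l(l+1)2^{l\rho}b_l^{p_1}\le\eta$. Let
$$T_2\,:=\,\sum_{l\ge0}4C_3(l+1)2^{-l}/b_l\,<\,\infty\,.$$
For $Q\in\cQ(T_2)$, multilinear expansion gives $Q(v)=\sum_\bk Q_\bk(v)$ on $D$. Here $\bk=(k_l)_l$ runs over the finitely supported multi-indices, and $Q_\bk$ lies in the space $W_\bk$ of polynomials which are homogeneous of degree $k_l$ in $v_l$ for each $l$. The number $Q_\bk(v)$ is the coefficient of $\prod_l\zeta_l^{k_l}$ in $Q(\sum_l\zeta_lv_l)$, and this function is bounded by $2$ when all $|\zeta_l|\le1/b_l$. Hence $|Q_\bk|\le2b^\bk$ on $D$, where $b^\bk:=\prod_lb_l^{k_l}$. Moreover,
$$\sum_\bk(b^\bk)^{p_1}\dim W_\bk\,=\,\prod_l(1-b_l^{p_1})^{-d_l}\,\le\,\exp\Big(2\sum_ld_lb_l^{p_1}\Big)\,\le\,e^{\eta\Phi}\,.$$
For $u>0$, the sum $W$ of those $W_\bk$ with $b^\bk\ge u$ thus has dimension at most $u^{-p_1}e^{\eta\Phi}$. On $D$, the remaining terms of $Q$ add up to at most
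$$2u^\alpha\sum_\bk(b^\bk)^{1-\alpha}\,=\,2u^\alpha\prod_l(1-b_l^{1-\alpha})^{-1}\,=:\,C_4u^\alpha\,.$$
Choose $u$ such that $C_4u^\alpha=\epsilon/4$. The truncated polynomials lie in the ball of radius $3$ of $W$ for the supremum norm on $D$. This ball is covered by $(25/\epsilon)^{\dim W}$ balls of radius $\epsilon/4$. So $\cQ(T_2)$ is the union of at most that many sets of diameter at most $\epsilon$, and we pick one element from each. Since $p_1/\alpha<p$, we have $\dim W\cdot\log(25/\epsilon)\le C_2\epsilon^{-p}e^{\eta\Phi}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T:general}]
(a) Scale the bump of Lemma \ref{L:bump} down to the height $\min\{e^{-\Omega(c_0h)},(e^{\phi(h)}/n)^{1/2}\}$. It then satisfies $nEg^2(X_1)\le1$, and Lemma \ref{L:mod} applies.

(b) We use Proposition \ref{P:Remez} and Lemma \ref{L:entropy} with $\eta/2$ in place of $\eta$. Put
$$T:=3\max\{T_1,T_2\}\,,\qquad\Delta:=e^{-\Omega(Th)}\,,\qquad\pi_0:=\tfrac12e^{-(1+\eta/2)(\Phi+1)}\,.$$
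If $Th\ge1/\mu_1$, then $\Delta=1$ and there is nothing to prove. Otherwise associate with $g\in\cG$ the polynomial $Q$ of Lemma \ref{L:Taylor}(a) for $r=Th$. The restriction of $P^*$ to $D$ is log-concave and satisfies (\ref{eq:dyadic}) with $\Phi+1$ in place of $\Phi$. Thus
\begin{equation}\label{eq:visible} g(x)>C_1\epsilon^\theta\qquad\mbox{implies}\qquad P^*\{v\in D:|Q(v)|\ge\epsilon\}\,\ge\,\pi_0\,. \end{equation}
First let $\epsilon=4\Delta+6(n\pi_0)^{-1/2}$. On the set in (\ref{eq:visible}) we have $|g(x+v)|\ge3\epsilon/4$, so $g(x)>C_1\epsilon^\theta$ implies $nE1_\cN(X_1)g^2(X_1)>1$. Hence $\omega_n\le C_1\epsilon^\theta$, and Lemma \ref{L:mod} gives the bound on $R_n$.

Now let
$$\epsilon\,=\,4\Delta+6(n\pi_0)^{-1/2}+4\big(16C_2e^{\eta\Phi/2}/(n\pi_0)\big)^{1/p}\,.$$
If $\epsilon>1$, the bound on $\hat R_n$ is trivial for large $C$. Otherwise fix an $\epsilon/4$-net as in Lemma \ref{L:entropy}(b). It has at most $e^{n\pi_0/16}$ elements $Q'$. Consider those sets $\{v\in D:|Q'(v)|\ge3\epsilon/4\}$ whose $P^*$-probability is at least $\pi_0$. By Chernoff's inequality, each of them contains at least $n\pi_0/2$ of the points $X_j-x$, except on an event of probability at most
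$$e^{n\pi_0/16}\,e^{-n\pi_0/8}\,\le\,16/(n\pi_0)\,\le\,\epsilon^2\,.$$
Outside this event, let $g(x)>C_1\epsilon^\theta$ and take $Q'$ within distance $\epsilon/4$ of $Q$. By (\ref{eq:visible}), the set belonging to $Q'$ is among those considered. On it we have $|g(x+v)|\ge\epsilon/4$. Therefore $\sum_j1_\cN(X_j)g^2(X_j)\ge n\pi_0\epsilon^2/32>1$, which shows that $\hat\omega_n\le C_1\epsilon^\theta$.

Since always $\hat\omega_n\le1$, we get $E\hat\omega_n^2\le(C_1^2+1)\epsilon^{2\theta}$. As $p\ge2$ and $n\pi_0\ge1$, we have $\epsilon^2\le C\{\Delta^2+(e^{(1+\eta)\Phi}/n)^{2/p}\}$. Lemma \ref{L:mod} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T:main}]
We first bound $\hat\kappa$ from below. Let $\tau<\tau'<\infty$ and $\rho=1/\beta$. By Lemma \ref{L:Taylor}(b), condition (\ref{eq:SB}) holds with $\Phi=\tau'\Omega(h)$ for all small $h$. Take $\eta,\theta,p,T$ as in Theorem \ref{T:general}(b). The same lemma gives
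$$A_1\,:=\,\liminf_{h\downarrow0}\Omega(Th)/\Omega(h)\,\in\,[T^{-1/\beta},1]\,.$$
Choose $h=h_n\to0$ such that $(2A_1+(1+\eta)\tau')\,\Omega(h)=\log n$. Theorem \ref{T:general}(b) yields, after letting $\tau'\downarrow\tau$,
\begin{equation}\label{eq:low} \hat\kappa\,\ge\,\frac{2\theta}p\cdot\frac{2A_1}{2A_1+(1+\eta)\tau}\,. \end{equation}

Next we bound $\kappa$ from above. Constant functions show that $\omega_n\ge n^{-1/2}$, so $R_n\ge c_\sigma/n$. This suffices if $\tau=0$. Otherwise let $0<\tau'<\tau$, and note that
$$A_2\,:=\,\limsup_{h\downarrow0}\Omega(c_0h)/\Omega(h)\,\in\,[1,c_0^{-1/\beta}]\,.$$
There are arbitrarily small $h$ with $\phi(h)\ge\tau'\Omega(h)$. For these $h$ put $n=\lceil\exp((2A_2+\tau')\Omega(h))\rceil$. Theorem \ref{T:general}(a) gives
\begin{equation}\label{eq:up} R_n\,\ge\,n^{-2A_2/(2A_2+\tau')-o(1)} \end{equation}
along these $n$. Hence $\kappa\le2A_2/(2A_2+\tau)$.

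Part (a) follows on taking $\eta=1$, $\theta=1/(2+\rho)$ and $p=2+\rho$, for then $T$ depends only on $\beta$.

In part (b), Lemma \ref{L:Taylor}(b) holds for every $\beta$. So $\Omega(th)\sim\Omega(h)$ for each fixed $t$, and $A_1=A_2=1$ whatever the values of $T$ and $c_0$. In (\ref{eq:low}) we may take $p=2$ and let $\rho,\eta\to0$ and $\theta\to1$. This proves $\hat\kappa=\kappa=2/(2+\tau)$. If $\phi/\Omega\to\tau$, then every small $h$ can be used in (\ref{eq:up}), and thus every large $n$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T:Gevrey}]
With $\beta=s-1$ we have $K(u)=\lfloor(Lu)^{-1/\beta}\rfloor$, so $\Omega(h)\sim\beta(Lh)^{-1/\beta}$. Let $c_\phi h^{-\rho}\le\phi(h)\le C_\phi h^{-\rho}$ for small $h$. Then (\ref{eq:SB}) holds for small $h$ with $\Phi=C_\phi h^{-\rho}$.

(a) In Theorem \ref{T:general}(b) choose $h$ such that $\Omega(Th)=\log n$. Since $\rho\beta<1$, we have $\Phi\asymp(\log n)^{\rho\beta}=o(\log n)$. Hence $R_n\le n^{-\theta+o(1)}$ and $\hat R_n\le n^{-2\theta/p+o(1)}$. Now let $\theta\uparrow1/(1+\rho)$ and $p\downarrow\max\{2,\rho\}$.

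For the lower bound let $Z_1,Z_2,\ldots$ be i.i.d.\ standard exponential, and consider the log-concave design
$$X_1^*\,=\,\sum_{l\ge1}\chi_l\varphi_l\,,\qquad\chi_l\,:=\,2^{-l}(1-2^{-l\rho}Z_l)\,.$$
The density of $\chi_l$ is at least $\exp(-2^{l\rho})$ on $[0,2^{-l}]$. So the event that $0\le\chi_l\le2^{-M}/M$ for all $l\le M$ has probability at least
$$(2^{-M}/M)^M\exp\Big(-\sum_{l\le M}2^{l\rho}\Big)\,\ge\,\exp(-C2^{M\rho})\,.$$
As $E\chi_l^2\le4^{-l}$, the independent event $\sum_{l>M}\chi_l^2\le4^{-M}$ has probability at least $2/3$. Thus $\phi(2^{1-M})\le C'2^{M\rho}$. Conversely, $\|X_1^*\|<2^{-M-1}$ forces $Z_M>2^{M\rho-1}$, so $\phi(2^{-M-1})\ge2^{M\rho-1}$. Hence $\phi(h)\asymp h^{-\rho}$.

With $c=\min\{1/2,\mu_1\}$, the affine function $g(x+v)=c(2^{-M}-\langle v,\varphi_M\rangle)$ lies in $\cG$ and satisfies $Eg^2(X_1)=2c^24^{-M(1+\rho)}$. Taking the least $M\ge1$ with $4^{M(1+\rho)}\ge n$, we get $\omega_n\ge c2^{-M}\ge(c/2)\,n^{-1/(2+2\rho)}$. The two-point argument of Lemma \ref{L:mod}, applied to this $g$, gives the claim.

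(b) Here $\tau\asymp L^\rho$, and Theorem \ref{T:main}(a) applies.

(c) Use Theorem \ref{T:general}(a) with $c_\phi h^{-\rho}=\log n$, and Theorem \ref{T:general}(b) with $\eta=1$ and $\Phi=(\log n)/4$. In both cases $h\asymp(\log n)^{-1/\rho}$. So $\Omega(c_0h)$ and $\Omega(Th)$ are of order $(\log n)^{1/(\rho\beta)}=o(\log n)$, and these terms determine the two bounds.
\end{proof}

\begin{proof}[Proof of Proposition \ref{P:Gauss}]
Bounding the density of the first $J$ scores by its maximum gives, for every $J$,
\begin{equation}\label{eq:G1} e^{-\phi(h)}\,\le\,\prod_{j\le J}\big(eh^2/(J\lambda_j)\big)^{1/2}\,. \end{equation}
Let $c^*$ be the supremum in (\ref{eq:Gauss}), and suppose that $(1+c^*)\sum_{j>J}\lambda_j\le h^2/4$. Then $\sum_{j>J}\langle X_1^*,\varphi_j\rangle^2<h^2/2$ with probability at least $1/2$. Requiring in addition that $|\langle X_1^*,\varphi_j\rangle|\le h/\sqrt{2J}$ for $j\le J$, we obtain
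\begin{equation}\label{eq:G2} e^{-\phi(h)}\,\ge\,\frac12\prod_{j\le J}c\,\min\big\{1,h^2/(J\lambda_j)\big\}^{1/2}\,, \end{equation}
where $c>0$ depends only on $c^*$.

(a) Take $J=\lceil th^{-2/(a-1)}\rceil$. For a small constant $t$, each factor in (\ref{eq:G1}) is at most $1/2$. For a large constant $t$, the bound (\ref{eq:G2}) applies, and its $j$th factor is at least $c'(j/J)^{a/2}$. Since $J!\ge(J/e)^J$, the claim follows.

(b) Put $\ell=\log(1/h)$ and $J=\lceil(2t\ell/c_\lambda)^{1/\gamma}\rceil$. We take $t=1$ in (\ref{eq:G1}). In (\ref{eq:G2}) we take $t=2$, so that $\sum_{j>J}\lambda_j=h^{4+o(1)}$. As $J\log J=o(\ell^{1+1/\gamma})$, the two bounds give
$$\phi(h)\,=\,\sum_{j\ge1}(\ell-c_\lambda j^\gamma/2)_++o(\ell^{1+1/\gamma})\,.$$
Comparing the sum with an integral completes the proof.
\end{proof}

\end{document}
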